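# When MacKay's Algorithm Finds the Maximum Evidence: A Certificate, a Global Rate, and the Exact Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The LogME score ranks pre-trained models by the maximum evidence of a Bayesian linear model, which is computed by MacKay's algorithm. You et al. (2022) gave a condition under which this algorithm has a fixed point. We show that their condition allows $2n-3$ fixed points for $n$ examples, and an output arbitrarily far below the maximum. We then prove a stronger conclusion in two settings: the fixed point is unique, it maximizes the evidence globally, and every step from every initialization contracts towards it at an explicit rate. (1) For arbitrary labels, this conclusion follows from an inequality that can be checked in linear time. (2) For labels drawn from the Bayesian model and an arbitrary feature matrix, it fails with probability at most $(2\pi I)^{-1/2}+O(I^{-3/5})$, where $I/2$ is the Fisher information about the logarithm of the ratio of the hyper-parameters. The bound has no other dependence on sample size, dimension, rank or condition number, and its leading term, including the constant, is attained.

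## 1 Introduction

Evidence maximization (MacKay, 1992) is a standard way to set the prior precision $\alpha$ and the noise precision $\beta$ of a Bayesian linear model. You et al. (2022) use the maximum value itself, divided by the sample size and called LogME, to compare pre-trained models. Such a comparison relies on the algorithm returning the global maximum.

Their main theorem studies a scalar map $f$ that describes how one iteration changes $t=\alpha/\beta$. Let the feature matrix have rank $r$ and singular values $\sigma_i$, and let $z_i$ be the coordinates of the labels in its left singular basis. The theorem gives a fixed point of $f$ when

$$r<n\quad\text{and}\quad \sum_{i,j}(z_i^2-z_j^2)(\sigma_i^2-\sigma_j^2)>0. \tag{1}$$

The proof shows that $f(t)>t$ for small $t$ (provided the labels lie outside the column space of the features) and that $f(t)<t$ for large $t$. It does not determine whether the fixed point is unique, whether it is the maximizer, or how quickly the iterates approach it.

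This paper answers these questions. Its contributions are the following.

1. We determine the worst case under (1). The largest possible number of fixed points is $2n-3$, and the error in LogME is unbounded (Theorem 1). A guarantee of optimality therefore needs another hypothesis.
2. We give a deterministic condition for existence, uniqueness, global optimality and a global linear rate (Theorem 2). It does not require $r<n$, and it holds with high probability for a large class of non-Gaussian labels (Corollary 3).
3. Under the Bayesian model, we find the exact asymptotic probability of failure in the worst case over all feature matrices. It is $(2\pi I)^{-1/2}$ (Theorems 4 and 5).

Section 2 reviews earlier work, Section 3 sets up the iteration, Section 4 states the results, and Section 5 concludes. A notation table and all proofs are in the appendices.

## 2 Related Work

### 2.1 Convergence of MacKay's algorithm

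Li et al. (2016) related MacKay's update to the EM algorithm. Wood and Fasiolo (2017) studied the closely related Fellner–Schall update for smoothing parameters. Zhou et al. (2019) proved that a majorization-minimization algorithm for variance components converges to a KKT point when its fixed points are isolated. Balaji et al. (2026) placed the MacKay update of sparse Bayesian learning in the majorization-minimization framework, with convergence to a stationary point as the guarantee. Several of these results allow many hyper-parameters, but they concern stationary points and not global maxima.

### 2.2 Multiple maxima of the evidence

The evidence is the likelihood of a model with two variance components. Gross et al. (2012) and Grządziel (2016) studied the number of its complex critical points, and Coons et al. (2020) found $2n-3$ of them for generic two-dimensional linear covariance models. The upper bound in Theorem 1 is a degree count of this known kind. Our addition is its attainment under (1). Gross et al. (2012) also gave examples with three positive critical points, and certified uniqueness on particular data by Descartes' rule of signs. Lavine et al. (2015) located all maxima by branch and bound.

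On the statistical side, Dietrich (1991) gave conditions for asymptotic unimodality in spatial models, and Dicker and Erdogdu (2017) proved finite-sample bounds for the maximum likelihood estimator. Zwiernik et al. (2017) showed that, with many independent replicates, the maximizer in a linear covariance model lies in a region of concavity with high probability. Tew et al. (2023) proved that a joint posterior for ridge regression has one mode in a region determined by the smallest eigenvalue of the Gram matrix. Our bound concerns a single label vector, the whole parameter space and all feature matrices, and its leading constant is exact.

## 3 Evidence Maximization

### 3.1 The fixed point iteration

Let $F\in\mathbb R^{n\times D}$ hold the features and $y\in\mathbb R^n$ the labels. The model is

$$y=Fw+\nu,\qquad w\sim\mathcal N(0,\alpha^{-1}\mathrm{Id}),\qquad \nu\sim\mathcal N(0,\beta^{-1}\mathrm{Id}), \tag{2}$$

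with $w$ and $\nu$ independent. Write $FF^T=U\,\mathrm{diag}(s_i)\,U^T$ with $s_i=\sigma_i^2$ in nonincreasing order, and put $z=U^Ty$. We assume throughout that $s_1>s_n$, so that $\alpha$ and $\beta$ are identifiable, and that $F^Ty\ne0$, so that the algorithm is defined. With $t=\alpha/\beta$, the log evidence is

$$\mathcal L=\frac n2\log\frac{\alpha}{2\pi}-\frac12\sum_i\log(t+s_i)-\frac\alpha2\sum_i\frac{z_i^2}{t+s_i}.$$

For fixed $t$, its only stationary point is the maximizer $\alpha(t)=n/\sum_i z_i^2(t+s_i)^{-1}$. Let $\ell(t)$ be the corresponding value, and define

$$p_i=\frac t{t+s_i},\qquad \xi_i=\frac{\alpha(t)z_i^2}{t+s_i},\qquad \bar p=\frac1n\sum_ip_i,\qquad \tilde p=\frac1n\sum_i\xi_ip_i .$$

The $\xi_i$ are the squared label coordinates divided by their fitted variances. They have mean one.

MacKay's algorithm sets $\alpha'=\gamma/\|m\|^2$ and $\beta'=(n-\gamma)/\|Fm-y\|^2$, where $m$ is the posterior mean of $w$ and $\gamma=n(1-\bar p)$. Since $\|m\|^2=\sum_i s_iz_i^2/(t+s_i)^2$ and $\|Fm-y\|^2=\sum_i p_i^2z_i^2$, we have $\alpha'=\alpha(t)(1-\bar p)/(1-\tilde p)$ and $\beta'=\alpha(t)\bar p/(t\tilde p)$. The map $f(t)=\alpha'/\beta'$ of You et al. (2022) and the derivative of $\ell$ are therefore

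$$f(t)=t\,\frac{\tilde p}{1-\tilde p}\,\frac{1-\bar p}{\bar p},\qquad t\,\ell'(t)=\frac n2(\tilde p-\bar p). \tag{3}$$

In particular, $f(t)-t$ has the sign of $\ell'(t)$. Fixed points are always understood to lie in $(0,\infty)$.

Two sums of squares govern the analysis:

$$I(t)=\sum_i(p_i-\bar p)^2,\qquad W(t)=\sum_i\xi_i(p_i-\tilde p)^2 .$$

Both are at most $n/4$. Under (2), $I(t)/2$ is the Fisher information about $\log t$ when the overall scale is unknown.

### 3.2 How to measure convergence?

We use the relative error $\delta(t,t^*)=\max\{t/t^*,t^*/t\}-1$. For $\eta>0$, call the algorithm **$\eta$-contracting** if there is $t^*>0$ such that

$$\delta(f(t),t^*)\le\frac{\delta(t,t^*)}{1+\eta}\qquad\text{for every }t>0. \tag{4}$$

Property (4) forces $f(t)>t$ below $t^*$ and $f(t)<t$ above $t^*$. By (3), it has the following consequences.

- The point $t^*$ is the only fixed point.
- The evidence has exactly one stationary point $(\alpha^*,\beta^*)$, and this point is its global maximizer.
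- From every initialization, the iterates converge to $(\alpha^*,\beta^*)$, and $k$ steps divide the error $\delta$ by at least $(1+\eta)^k$.

## 4 Theoretical Analyses of MacKay's Algorithm

Below, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 4.1 Number of fixed points

Condition (1) says that $z_i^2$ tends to be large when $\sigma_i^2$ is large. Even perfect agreement between the two orders does not ensure a correct output.

**Theorem 1.** *The map $f$ has at most $2n-3$ fixed points. For every $n\ge4$ and $B>0$, there are data with $s_1>\dots>s_n=0$ and $z_1^2>\dots>z_n^2>0$, hence satisfying (1), such that:*

*(a) $f$ has exactly $2n-3$ fixed points, of which $n-1$ are attracting;*

*(b) from the default initialization $\alpha=\beta=1$, and from all nearby ones, the algorithm converges to a point where $\mathcal L/n$ is at least $B$ below its maximum.*

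Appendix C gives the construction.

### 4.2 A certificate of global convergence

Our condition asks that the $\xi_i$ show no strong trend along the spectrum and are not too small at its ends. Let $\mu(t)$ be the smallest mean of $\xi$ over a prefix $\{1,\dots,k\}$ or a suffix $\{k,\dots,n\}$. Put

$$R_\rightarrow=\max\Big\{\Big|\sum_ig_i(\xi_i-1)\Big| :\ g_1\ge\dots\ge g_n\ge0,\ \|g\|\le1\Big\}.$$

Define $R_\leftarrow$ in the same way with the order reversed, and set $R(t)=(R_\rightarrow^2+R_\leftarrow^2)^{1/2}$.

**Theorem 2.** *Let $F$ and $y$ be arbitrary, subject to the standing assumptions.*

*(a) Suppose that $\mu W>4R^2$ at a fixed point $t^*$. Then the algorithm is $\eta$-contracting with*

$$\eta=\frac1n\min\Big\{\Big(1-\frac{2R}{\sqrt{\mu W}}\Big)W,\ I\Big\},$$

*where all quantities are evaluated at $t^*$.*

*(b) There is an absolute constant $C_0$ such that, if $\mu I>C_0R^2$ at some $t_0>0$, then a fixed point satisfying the condition in (a) exists, and $\eta\ge I(t_0)/(4n)$.*

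Appendix D contains the proof. The condition is cheap to check. The maximum of a linear functional over the unit ball of a closed convex cone is the norm of its projection onto that cone. Here the projection is the positive part of an isotonic regression (Robertson et al., 1988). Thus $\mu$, $W$ and $R$ can be computed in $O(n)$ time from $s$ and $z$.

The order of the rate cannot be improved in general. Indeed, (6) below gives $f'(t^*)\ge1-2W/(n\bar p(1-\bar p))$, which is $1-O(W/n)$ when $\bar p$ stays away from $0$ and $1$.

The next statement, proved in Appendix E, shows that the certificate usually succeeds, even without Gaussianity.

**Corollary 3.** *Consider any sequence of problems $y=Fw+\nu$ in which the entries of $\sqrt\alpha\,w$ and $\sqrt\beta\,\nu$ are independent, with mean zero and variance one. Suppose that their fourth moments and densities are bounded by a fixed $K$. If $I(\alpha/\beta)/\log^3n\to\infty$, then the condition of Theorem 2(b) holds at $t_0=\alpha/\beta$ with probability tending to one.*

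### 4.3 The exact probability of failure

Under (2), the logarithm can be removed and the worst case can be identified. This is the main result.

**Theorem 4.** *Let $y$ follow (2), with any $n,D,F,\alpha,\beta$, and put $I=I(\alpha/\beta)$. For each $\kappa\in(0,1/2]$, the algorithm is $(c\kappa I/n)$-contracting with probability at least*

$$1-\frac1{(1-\kappa)\sqrt{2\pi I}}-CI^{-3/5}.$$

*In particular, with probability at least $1-(2\pi I)^{-1/2}-CI^{-3/5}$, the fixed point is unique and the algorithm converges linearly to the global maximizer of the evidence from every initialization.*

As an example, suppose that $r\le n/2$ and that the nonzero $s_i$ are at least $\alpha/\beta$. Then $I\ge r(n-r)/(4n)\ge r/8$, so the failure probability is $O(r^{-1/2})$, however widely the spectrum is spread.

**Theorem 5.** *There are feature matrices $F_k$ with $I_k=I(1)\sim2\sqrt k$ such that, under (2) with $\alpha=\beta=1$,*

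$$\Pr\big(\text{(1) holds and } f \text{ has at least three fixed points}\big)\ge\frac{1-o(1)}{\sqrt{2\pi I_k}} .$$

Appendices F and G prove these two theorems. Since $I_{k+1}/I_k\to1$, together they give

$$\lim_{I_0\to\infty}\ \sqrt{I_0}\sup_{n,D,F,\alpha,\beta:\ I(\alpha/\beta)\ge I_0}\Pr\big(f\text{ does not have exactly one fixed point}\big)=\frac1{\sqrt{2\pi}}. \tag{5}$$

The proof also explains the constant. To leading order, failure occurs only when the label coordinate at one end of the spectrum is unusually small. The two ends contribute at most $\omega/\sqrt{2\pi I}$ and $(1-\omega)/\sqrt{2\pi I}$, for a number $\omega\in[0,1]$ determined by the spectrum.

## 5 Conclusions

A fixed point of MacKay's algorithm can be far from the maximum evidence, even under the most favorable form of (1). We gave a checkable condition that excludes this and yields a global linear rate. Under the Bayesian model, the worst-case failure probability is asymptotically $(2\pi I)^{-1/2}$.

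One-hot classification labels do not follow (2), so for them the applicable result is the deterministic Theorem 2. We have not measured how often its condition holds on real model hubs. We also do not claim that the exponent $3/5$ in the remainder is optimal.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $s_i,\ z_i$ | eigenvalues of $FF^T$ and label coordinates |
| $p_i,\ \bar p,\ \tilde p$ | $t/(t+s_i)$, its mean, and its $\xi$-weighted mean |
| $I,\ W$ | unweighted and weighted centered sums of squares of $p$ |
| $\mu,\ R$ | statistics of the certificate |
| $u,\ \psi(u)$ | $\log t$ and $\log(f(t)/t)$ |
| $\theta,\ q_i,\ \rho_i$ | description of $t$ relative to a reference point $t_0$ |
| $S$ | factor by which one step moves $t$ in the direction of $t_0$ |
| $\chi_i$ | $z_i^2$ divided by its true expectation |

## Appendix B. Preliminary Lemmas

**Derivatives.** Put $u=\log t$ and $\psi(u)=\log(f(t)/t)=\operatorname{logit}\tilde p-\operatorname{logit}\bar p$. Define

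$$a=\frac{I}{n\bar p(1-\bar p)}\in(0,1],\qquad b=\frac{W}{n\tilde p(1-\tilde p)}\in[0,1].$$

The upper bounds hold because $p_i^2\le p_i$. From $dp_i/du=p_i(1-p_i)$ and $d\xi_i/du=\xi_i(\tilde p-p_i)$, the derivatives of $\operatorname{logit}\bar p$ and $\operatorname{logit}\tilde p$ are $1-a$ and $1-2b$. Hence

$$\psi'=a-2b. \tag{6}$$

The logarithms of $\xi_i$, $|p_i-p_j|$, $\bar p(1-\bar p)$ and $\tilde p(1-\tilde p)$ are $1$-Lipschitz in $u$ whenever these quantities are nonzero. Moreover,

$$nI=\sum_{i<j}(p_i-p_j)^2,\qquad nW=\sum_{i<j}\xi_i\xi_j(p_i-p_j)^2.$$

Thus $\log I$ and $\log a$ have Lipschitz constants $2$ and $3$. If $W>0$, then $\log W$ and $\log b$ have Lipschitz constants $4$ and $5$.

**Lemma 6.** *Suppose that at $t_0=\exp(u_0)$ we have $W\ge0.9I$ and $\zeta:=n|\tilde p-\bar p|/I\le1/500$. Then $\psi'(u)\le-I(t_0)/n$ for $|u-u_0|\le1/50$, and $\psi$ has a zero within distance $5\zeta$ of $u_0$.*

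*Proof.* At $t_0$ we have $|\tilde p-\bar p|\le\zeta\bar p(1-\bar p)$. So for $v$ between $\bar p$ and $\tilde p$, the ratio of $v(1-v)$ to $\bar p(1-\bar p)$ lies in $[1-\zeta,1+\zeta]$. It follows that $b(t_0)\ge0.89\,a(t_0)$ and $|\psi(u_0)|\le\zeta a(t_0)/(1-\zeta)$.

On the stated interval, $b/a\ge0.89\exp(-8/50)>3/4$. Therefore $\psi'\le-a/2\le-a(t_0)/4\le-I(t_0)/n$ there. A zero lies within $4\zeta/(1-\zeta)\le5\zeta$ of $u_0$. ∎

**A reference point.** Fix $t_0>0$. For $t\ne t_0$ put $\theta=1-\min\{t/t_0,t_0/t\}$. We treat the two sides of $t_0$ together, as follows.

- If $t<t_0$, put $q_i(\cdot)=p_i(\cdot)$ and $S=f(t)/t$.
- If $t>t_0$, put $q_i(\cdot)=1-p_i(\cdot)$ and $S=t/f(t)$, and reverse the order of the indices.

In both cases $q_i:=q_i(t_0)$ is nondecreasing in $i$. Define

$$\rho_i=\frac1{1-\theta q_i}\in\Big[1,\frac1{1-\theta}\Big],$$

and let $\bar\rho$ be their mean. Direct substitution shows that $\rho_i$ is proportional to $(t_0+s_i)/(t+s_i)$, and that

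$$q_i(t)=(1-\theta)q_i\rho_i=\frac{1-\theta}{\theta}(\rho_i-1). \tag{7}$$

Also, for any $M>0$,

$$\rho_i/M-1=\theta\rho_i(q_i-\check q),\qquad \check q=(1-1/M)/\theta. \tag{8}$$

**Lemma 7.** *Let $\Gamma=\sum_i\xi_i\rho_i^2\big/\big(\bar\rho\sum_i\xi_i\rho_i\big)$, with $\xi$ evaluated at $t_0$. Then $S-1$ has the sign of $\Gamma-1$. If $\Gamma\ge1$, then $S\ge1+(\Gamma-1)/\theta$. In all cases $a(t)\ge(1-\theta)I(t_0)/n$.*

*Proof.* Let $\bar q(t)$ and $\tilde q(t)$ be the means of $q_i(t)$ with equal weights and with weights $\xi_i\rho_i$, respectively. By (3), $\log S=\operatorname{logit}\tilde q(t)-\operatorname{logit}\bar q(t)$. By (7),

$$\frac{\tilde q(t)}{\bar q(t)}=\frac{\Gamma\bar\rho-1}{\bar\rho-1}=1+(\Gamma-1)\frac{\bar\rho}{\bar\rho-1}.$$

This proves the sign claim. If $\Gamma\ge1$, then $S\ge\tilde q(t)/\bar q(t)$, and $\bar\rho/(\bar\rho-1)\ge1/\theta$ gives the second claim.

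Equation (8) with $M=\bar\rho$ gives $\sum_i(\rho_i/\bar\rho-1)^2\ge\theta^2I(t_0)$. Hence (7) yields $I(t)\ge(1-\theta)^2\bar\rho^2I(t_0)$ and $\bar q(t)\le(1-\theta)\bar\rho$. The last claim follows from $a(t)\ge I(t)/(n\bar q(t))$. ∎

**Lemma 8.** *Take a fixed point $t^*$ as the reference point, and let $0<\eta\le I(t^*)/n$. If $S\ge1+\eta\theta$ for every $t\ne t^*$, then (4) holds.*

*Proof.* Let $v=|\log(t/t^*)|$, so that $\theta=1-\exp(-v)$. Integrate (6) from $t^*$, using $b\le1$ and Lemma 7, to get

$$\log S\le2v-\eta\int_0^v\exp(-v')\,dv'=2v-\eta\theta.$$

Together with the hypothesis, this gives $|\log(f(t)/t^*)|=|v-\log S|\le v-\log(1+\eta\theta)$. Therefore

$$\delta(f(t),t^*)\le\frac{\exp(v)}{1+\eta\theta}-1=\delta(t,t^*)\,\frac{1-\eta(1-\theta)}{1+\eta\theta}\le\frac{\delta(t,t^*)}{1+\eta}.\qquad∎$$

## Appendix C. Proof of Theorem 1

**Upper bound.** By (3), the fixed points are the positive zeros of

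$$N(t)=n\sum_i\frac{z_i^2}{(t+s_i)^2}-\sum_i\frac1{t+s_i}\sum_i\frac{z_i^2}{t+s_i}.$$

No eigenvalue has multiplicity $n$, so $N$ has a double pole at $-s_i$ whenever $z_i\ne0$. In particular $N\not\equiv0$. Since $N(t)=O(t^{-3})$ at infinity, $N(t)\prod_i(t+s_i)^2$ is a nonzero polynomial of degree at most $2n-3$.

**Construction.** Relabel the coordinates by $j=n-i\in\{0,\dots,n-1\}$. For large $\Lambda$ take $z_j^2=\Lambda^{2j}$, $s_0=0$, and $s_j=\Lambda^{4j}$ for $j\ge1$. Consider $t=\Lambda^{4k+\tau}$ with $0\le k\le n-2$ and $1\le\tau\le3$.

As $\Lambda\to\infty$, we have $p_j\to1$ for $j\le k$ and $p_j\to0$ for $j>k$, so $\bar p\to(k+1)/n\in(0,1)$. The sum of $z_j^2/(t+s_j)$ is asymptotic to $\Lambda^{-2k-\tau}$ over $j\le k$, and to $\Lambda^{-2k-2}$ over $j>k$. Thus $\tilde p\to1$ at $\tau=1$ and $\tilde p\to0$ at $\tau=3$.

So $f(t)-t$ alternates in sign at $2n-2$ points. By the degree bound, there are exactly $2n-3$ fixed points, and all are simple zeros. The fixed point $t_k^*\in(\Lambda^{4k+1},\Lambda^{4k+3})$ has $\psi'<0$, and $\psi'>-2$ by (6), so it is attracting. The other fixed points have $\psi'>0$ and are repelling.

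The same asymptotics give, uniformly in $\tau$,

$$\ell(\Lambda^{4k+\tau})=\Big[\frac n2\big(2k+\min\{\tau,2\}\big)-\frac{(k+1)(2k+\tau)}2-n(n-1)\Big]\log\Lambda+O_n(1).$$

The bracket is largest at $\tau=2$, where it equals $(k+1)(n-k-1)-n(n-1)$. Since $t_k^*$ maximizes $\ell$ on its interval,

$$\ell(t_1^*)-\ell(t_0^*)=(n-3)\log\Lambda+O_n(1),$$

which exceeds $nB$ for large $\Lambda$. Finally, multiplying $t$ and all $s_j$ by one constant changes neither $\ell$ nor $f(t)/t$. We may therefore rescale $F$ so that $t_0^*=1$. ∎

## Appendix D. Proof of Theorem 2

Put $e=\xi-1$. Call a vector *U-shaped* if it is nonnegative, first nonincreasing and then nondecreasing. We use two facts:

$$|\langle g,e\rangle|\le R\|g\|\ \text{ for monotone or U-shaped }g,\qquad \langle g,\xi\rangle\ge\mu\sum_ig_i\ \text{ for U-shaped }g. \tag{9}$$

For the first, split $g$ at its sign change or its minimum. Bound the two parts using $R_\rightarrow$ and $R_\leftarrow$, and apply Cauchy–Schwarz. For the second, integrate over the superlevel sets of $g$, each of which is a disjoint union of a prefix and a suffix.

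Given a reference point, evaluate $\xi$ there and put

$$x_i=\rho_i/\bar\rho,\qquad V=\sum_i(x_i-1)^2,\qquad Q=\sum_i\xi_i(x_i-1)^2,\qquad L=\sum_ie_i(x_i-1).$$

Since $\sum_i(x_i-1)=0$, we have $\sum_i\xi_ix_i=n+L>0$ and $\Gamma-1=(Q+L)/(n+L)$.

**Part (a).** Take $t^*$ as the reference point. The vector $x$ is monotone, so (9) gives $Q\ge\mu V$ and $|L|\le R\sqrt V$. Equation (8) gives $Q\ge\theta^2W$. Taking the geometric mean of the two lower bounds,

$$Q\ge\theta\sqrt{\mu WV}.$$

Because $t^*$ is a fixed point, $\sum_ie_i=\sum_ie_iq_i=0$. As $1/x_i$ is an affine function of $q_i$, it follows that $\sum_ie_i/x_i=0$. Hence

$$L=\sum_ie_i\frac{(x_i-1)^2}{x_i}.$$

The coefficients in this sum form a U-shaped vector, and $|1-1/x_i|\le\theta/(1-\theta)$. Combining the resulting bound with the previous one,

$$|L|\le R\sqrt V\min\{1,\theta/(1-\theta)\}\le2\theta R\sqrt V\le(1-\kappa)Q,\qquad \kappa:=1-\frac{2R}{\sqrt{\mu W}}.$$

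If $L\le0$, then $\Gamma-1\ge\kappa Q/n$. If $L>0$, then $\Gamma-1\ge\min\{Q/n,1\}$. In both cases $\Gamma-1\ge\kappa\theta^2W/n$. Lemma 7 gives $S\ge1+\kappa\theta W/n$, and Lemma 8 finishes the proof.

**Part (b).** Unmarked quantities now refer to $t_0$. Since $\mu\le1$, we have $R^2<I/C_0$. Apply (9) to the vectors $(p_i-\bar p)_i$ and $((p_i-\bar p)^2)_i$ to obtain

$$n|\tilde p-\bar p|\le R\sqrt I,\qquad W=\sum_i\xi_i(p_i-\bar p)^2-n(\tilde p-\bar p)^2\ge I-R\sqrt I-R^2/4 .$$

For large $C_0$, Lemma 6 gives a fixed point with $|\log(t^*/t_0)|\le5R/\sqrt I\le1/100$. By the Lipschitz bounds of Appendix B, $\mu(t^*)\ge\mu/2$, $W(t^*)\ge I/2$ and $I(t^*)\ge I/2$.

It remains to show that $R(t^*)\le CR$, for which we may assume $t^*\ne t_0$. Use the reference point $t_0$ and take $t=t^*$. Then $\xi_i(t^*)=\xi_ih_i$, where $h=x/(1+L/n)$ is monotone with entries in $[1/2,2]$. The function $q\mapsto1/(1-\theta q)$ has Lipschitz constant $\theta/(1-\theta)^2$ on $[0,1]$, so $\sqrt V\le C\theta\sqrt I\le CR$. Since $|L|\le R\sqrt V\le\sqrt{nV}$,

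$$\|h-1\|\le2\big(\sqrt V+|L|/\sqrt n\big)\le CR.$$

Let $g$ be nonnegative and monotone with $\|g\|\le1$. One of the entrywise products $gh$ and $g(2-h)$ is monotone, and both have norm at most $2$. By (9), $|\langle gh,e\rangle|\le4R$. Therefore

$$|\langle g,\xi(t^*)-1\rangle|\le|\langle gh,e\rangle|+\|h-1\|\le CR.$$

So $R(t^*)\le CR$. For large $C_0$ we get $\mu(t^*)W(t^*)>16R(t^*)^2$, and part (a) applies with $\eta\ge I/(4n)$. ∎

## Appendix E. Proof of Corollary 3

Let $\chi_i=\alpha z_i^2/(t_0+s_i)$, with mean $\bar\chi$, so that $\xi=\chi/\bar\chi$. The $\chi_i$ are squares of orthonormal linear forms in the independent standardized entries of $w$ and $\nu$. The variance formula for quadratic forms gives

$$\operatorname{Var}\sum_{i\in A}\chi_i\le(K+2)|A|\quad\text{for every index set }A. \tag{10}$$

In particular, $\bar\chi=1+O_P(n^{-1/2})$.

We use the Rademacher–Menshov inequality in the following form (Serfling, 1970). If every sum of $k$ consecutive terms of a sequence has second moment at most $K'k$, then the largest squared partial sum of $N$ terms has expectation at most $K'N(\log_22N)^2$.

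Let $M_j$ be the largest absolute partial sum of $\chi_i-1$ within the block $2^j\le i<2^{j+1}$. If $g$ is nonnegative and nonincreasing with $\|g\|\le1$, then $\sum_j2^jg_{2^j}^2\le2$. Summation by parts gives

$$|\langle g,\chi-1\rangle|\le\sum_jg_{2^j}M_j\le\Big(2\sum_j2^{-j}M_j^2\Big)^{1/2}.$$

The right side is $O_P(\log^{3/2}n)$, and the same holds for the reversed order. Since $\xi-1=[(\chi-1)-(\bar\chi-1)]/\bar\chi$, we obtain $R^2=O_P(\log^3n)$.

Next fix $j_0$. Apply Chebyshev's inequality and (10) to the prefixes of lengths $2^j$, $j\ge j_0$. With probability at least $1-8(K+2)2^{-j_0}$, every prefix of $\chi$ of length at least $2^{j_0}$ then has mean at least $1/4$. Shorter prefixes have mean at least $2^{-j_0}\chi_1$.

A linear combination, with unit coefficient vector, of independent variables with densities at most $K$ has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015). Hence $1/\chi_1=O_P(1)$. Treating suffixes in the same way gives $1/\mu=O_P(1)$. Thus $R^2/(\mu I)\to0$ in probability. ∎

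## Appendix F. Proof of Theorem 4

Let $t_0=\alpha/\beta$. The variables $\chi_i=\alpha z_i^2/(t_0+s_i)$ are independent $\chi^2_1$ variables. They are proportional to $\xi_i(t_0)$, so they may replace $\xi_i$ in the definition of $\Gamma$. In this appendix $e_i=\chi_i-1$ and $\varepsilon=I^{-1/10}$. We may assume that $I$ exceeds a large absolute constant, since otherwise the bound is trivial for large $C$. Recall that $n\ge4I$.

**Step 1: near $t_0$.** Put $d_i=q_i-\bar q$, where $\bar q$ is the mean of the $q_i$. Up to sign and order, $d$ is the same on both sides of $t_0$. By Chebyshev's inequality, outside an event of probability $O(I^{-4/5})$,

$$\Big|\sum e_i\Big|\le\varepsilon n,\qquad\Big|\sum e_id_i\Big|\le\varepsilon I,\qquad\Big|\sum e_id_i^2\Big|\le\varepsilon I. \tag{11}$$

These bounds imply $n|\tilde p-\bar p|\le2\varepsilon I$ and $W\ge(1-C\varepsilon)I$ at $t_0$. By Lemma 6, there is a fixed point $t^*$ with $|\log(t^*/t_0)|\le1/100$, and $\psi'\le-I/n$ whenever $|\log(t/t_0)|\le1/50$.

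Now fix one side of $t_0$, and put

$$\theta_0=1-\exp(-1/50),\qquad \omega=\frac1I\sum_id_i^2(1-q_i)\in[0,1].$$

The values of $\omega$ for the two sides add up to one. Steps 2–5 prove the following claim.

*Claim. Outside an event of probability at most $\omega/((1-\kappa)\sqrt{2\pi I})+CI^{-3/5}$, we have $\Gamma\ge1+c\kappa I/n$ for all $\theta\in[\theta_0,1)$.*

**Step 2: separating the last coordinate.** Write $\sum'$ for sums over $i\le n-1$. For every $i\le n$, let $x_i$ be $\rho_i$ divided by the mean of $\rho_1,\dots,\rho_{n-1}$. Then $\sum'(x_i-1)=0$ and $Y:=x_n-1\ge0$.

Let $d'$ be the centered version of $(q_1,\dots,q_{n-1})$, and put $I'=\sum'd_i'^2$. Since $d_i'=d_i+d_n/(n-1)$, we have $I-2\le I'\le I$ and $\|d-(d',0)\|\le2$. Define

$$V={\sum}'(x_i-1)^2,\qquad Q={\sum}'\chi_i(x_i-1)^2,$$

$$L={\sum}'e_i(x_i-1),\qquad L_d={\sum}'e_id_i'(x_i-1),\qquad T=\frac1n\Big({\sum}'\chi_i+L\Big).$$

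The mean of $x_1,\dots,x_n$ is $1+Y/n$. Hence $1-1/\Gamma=H/\sum\chi_ix_i^2$, where

$$H=\sum\chi_ix_i^2-\Big(1+\frac Yn\Big)\sum\chi_ix_i=Q+L+\Big(1-\frac1n\Big)\chi_nY(1+Y)-YT. \tag{12}$$

**Step 3: a good event.** Outside an event of probability $O(I^{-3/5})$, the following hold.

1. The bounds (11) hold, and so do their versions with $\sum'$ and $d'$.
2. Every prefix and suffix of $(\chi_1,\dots,\chi_n)$ of length at least two has mean at least $I^{-3/5}$.
3. For all $\theta\in[0,1)$, both $|L|$ and $|L_d|$ are at most $Z:=I^{0.01}(1+V)^{0.51}$.

Property 1 follows from Chebyshev's inequality. Property 2 follows by summing the Chernoff bound $\Pr(\chi^2_k\le kv)\le(3v)^{k/2}$ over $k\ge2$, with $v=I^{-3/5}$.

For property 3, let $\theta<\hat\theta$, with corresponding values $x,V$ and $\hat x,\hat V$. The ratio $\hat x_i/x_i$ is proportional to $(1-\theta q_i)/(1-\hat\theta q_i)$, so it is nondecreasing in $i$. Thus the numbers $\hat x_i-x_i$, $i<n$, sum to zero and change sign at most once, from negative to positive. Since $x$ is nondecreasing, $\sum'(\hat x_i-x_i)(x_i-1)\ge0$. Consequently,

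$${\sum}'(\hat x_i-x_i)^2\le\hat V-V .$$

So $L$ is a continuous function of the parameter $V$, which ranges over an interval starting at $0$, and $L=0$ at $V=0$. Write $\|\cdot\|_{100}$ for the $L^{100}$ norm of a random variable. The Marcinkiewicz–Zygmund inequality gives $\|\sum g_ie_i\|_{100}\le C\|g\|$ for deterministic $g$. Hence $\|L(\hat V)-L(V)\|_{100}\le C|\hat V-V|^{1/2}$, and dyadic chaining yields

$$\Big\|\sup_{V\le v}|L|\Big\|_{100}\le C\sum_{j\ge0}2^{j/100}(2^{-j}v)^{1/2}\le C\sqrt v .$$

Summing over the ranges $2^k\le1+V<2^{k+1}$ gives $\|\sup_\theta|L|/(1+V)^{0.51}\|_{100}\le C$. By Markov's inequality, this supremum exceeds $I^{0.01}$ with probability at most $C/I$. The same argument applies to $L_d$, because $|d_i'|\le1$.

**Step 4: error bounds.** Work on the good event, with $\theta\ge\theta_0$. Put

$$G=Q+\chi_nY^2,\qquad J=Q+\varepsilon\chi_nY^2 .$$

By (8) and property 1,

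$$G\ge J\ge Q\ge\theta_0^2\min_v{\sum}'\chi_i(q_i-v)^2\ge cI.$$

The vector $((x_i-1)^2)_{i\le n}$ is U-shaped. By property 2, the sum of $\chi$ over any of its superlevel sets $A$ is at least $I^{-3/5}|A\setminus\{1,n\}|$. Integrating over levels, and using $0<x_1\le1$, gives $G\ge I^{-3/5}(V-1)$.

Since $J\ge\varepsilon G$, we get $1+V\le CI^{0.7}J$. We also have $1+V\le n^2$, because $x_1,\dots,x_{n-1}$ are positive with sum $n-1$. These bounds give

$$Z\le CI^{0.367}J^{0.51}\le C\varepsilon J,\qquad \frac Zn\le I^{0.01}n^{-0.98}\sqrt{1+V}\le CI^{-0.62}\sqrt J\le C\varepsilon\sqrt{J/I},$$

and

$$Z\le CI^{0.387}\sqrt J\le C\varepsilon\sqrt{IJ}\qquad\text{if }J\le I^2. \tag{13}$$

It follows from (12) and the definition of $T$ that

$$H\ge(1-C\varepsilon)G-YT,\qquad T\le1+\varepsilon+C\varepsilon\sqrt{J/I}. \tag{14}$$

If $Y\le\sqrt I$, then $YT\le C\sqrt J\le C\varepsilon G$. In this case $H\ge G/2\ge\kappa G$.

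**Step 5: the leading constant.** Suppose that $Y>\sqrt I$. Since $x_n\le1/(1-\theta)$, we have $1-\theta\le I^{-1/2}$. We first show that

$$\sqrt{I/J}\le\omega+C\varepsilon. \tag{15}$$

This is immediate if $J>I^2$, so assume $J\le I^2$. By (8), $x_i-1=\theta\rho_i(q_i-\check q)$ for a number $\check q$. We have $\sum'(x_i-1)=0$ and $I'=\sum'd_i'(q_i-\check q)$, so Cauchy–Schwarz gives

$${\sum}'d_i'(x_i-1)=\theta{\sum}'\rho_i(q_i-\check q)^2\ge\frac{\theta I'^2}{\sum'd_i'^2(1-\theta q_i)}\ge\frac I{\omega+C\varepsilon}.$$

The last inequality uses $\|d-(d',0)\|\le2$, $I'\ge I-2$ and $1-\theta\le I^{-1/2}$. On the other hand, property 1 and (13) give

$${\sum}'d_i'(x_i-1)={\sum}'\chi_id_i'(x_i-1)-L_d\le\sqrt{(1+\varepsilon)IQ}+Z\le(1+C\varepsilon)\sqrt{IJ}.$$

Comparing these two bounds proves (15).

By (14) and (15), $T\le(\omega+C\varepsilon)\sqrt{J/I}$. Moreover,

$$G=J+(1-\varepsilon)\chi_nY^2\ge2Y\sqrt{(1-\varepsilon)\chi_nJ}.$$

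So there is an absolute constant $C_1$ such that

$$\frac HG\ge1-C_1\varepsilon-\frac{\omega+C_1\varepsilon}{2\sqrt{\chi_nI}} .$$

The right side does not depend on $\theta$. Since $\Pr(\sqrt{\chi_n}<v)\le v\sqrt{2/\pi}$, it is at least $\kappa$ outside an event of probability at most

$$\frac{\omega+C_1\varepsilon}{(1-\kappa-C_1\varepsilon)\sqrt{2\pi I}}\le\frac{\omega}{(1-\kappa)\sqrt{2\pi I}}+CI^{-3/5}.$$

Outside the exceptional events, we thus have $H\ge\kappa G$ for every $\theta\ge\theta_0$. Since $\sum\chi_ix_i^2\le2\sum\chi_i+2G\le4n+2G$,

$$\Gamma-1\ge1-\frac1\Gamma\ge\frac{\kappa G}{4n+2G}\ge\frac{c\kappa I}n .$$

This proves the claim.

**Step 6: contraction.** Apply the claim to both sides of $t_0$. The two values of $\omega$ sum to one, so the total exceptional probability is the one stated in the theorem.

On the remaining event, use Step 1 for $|\log(t/t_0)|\le1/50$, and the claim with Lemma 7 elsewhere. Together they show that $\psi(\log t)$ has the sign of $t^*-t$ and that

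$$|\psi(\log t)|\ge\frac{c\kappa I}n\min\{1,|\log(t/t^*)|\}\qquad\text{for all }t>0.$$

With $t^*$ as the reference point, this gives $S\ge1+c\kappa\theta I/n$. As $I(t^*)\ge I/2$, Lemma 8 proves the first assertion. The second follows by letting $\kappa\downarrow0$ in the probability bound. ∎

## Appendix G. Proof of Theorem 5

Let $k>81$, $n=2k+1$ and $h=k^{-1/4}$. Choose $F_k$ so that the numbers $p_i(1)=1/(1+s_i)$ consist of $k$ copies of $h$, then $k$ copies of $3h$, and finally a single $1$. Thus $r=n-1$.

Use the notation of Appendix F on the side $t<t_0=1$, where $\theta=1-t$. We have $I'=2kh^2=2\sqrt k$ and $I=I'+O(1)$. For $i<n$,

$$x_i-1=\pm\frac{\theta h}{1-2\theta h}.$$

At each of $t=1/2$ and $t=1/(2I)$, Chebyshev's inequality gives

$$Q=\theta^2I\,(1+o_P(1)),\qquad L=O_P(\sqrt I),\qquad T=1+o_P(1).$$

These three quantities do not depend on $\chi_n$. Fix $\lambda\in(0,1)$ and condition on the event $\chi_n\le\lambda/(4I)$, whose probability is $(1+o(1))\sqrt{\lambda/(2\pi I)}$. With conditional probability tending to one, all of the following hold.

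- As $t\downarrow0$, we have $\tilde p\to1$ and $\bar p\to1/n$, because $z_n\ne0$. So $f(t)>t$ for all small $t$.
- At $t=1/(2I)$ we have $Y=(2+o(1))I$. By (12), $H\le(1+\lambda-2+o_P(1))I<0$. So $f(t)<t$ by Lemma 7.
- At $t=1/2$ we have $Y=1+o(1)$. By (12), $H\ge(1/4+o_P(1))I>0$. So $f(t)>t$.
- Let $\bar s$ be the mean of the $s_i$. The double sum in (1) equals $2n\sum_iz_i^2(s_i-\bar s)$. Since $z_i^2=\chi_i/p_i(1)$, the law of large numbers gives
$$\frac{h^2}k\sum_iz_i^2(s_i-\bar s)\to\frac13-\frac19>0.$$
So (1) holds. Also $f(t)<t$ for all large $t$, because $f(t)/t\to\bar s\sum_iz_i^2/\sum_is_iz_i^2<1$.

These four alternating signs give at least three fixed points. Letting $k\to\infty$ and then $\lambda\uparrow1$ proves the theorem. ∎
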